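\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{How much of the information in a hippocampal representation\\ can be made spatial, and at what cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dentate gyrus (DG) is thought to impose a random code for position on CA3. Cerasti and Treves found in simulations that much of the information in such a code is ``dark'', in that it does not show in the distribution of decoding errors, and they suggested that later processing might make it spatial. We determine how far this is possible, to leading order in the logarithm of the size of the environment. First, in any population with independent noise and with single-unit information bounded in mean square, the log-precision with which $n$ randomly sampled units locate the animal is at most $I(n)-nI'(n)$, the intercept of the tangent to the information curve. Second, we solve the DG--CA3 model with independent inputs and widely separated field sizes. Away from its transition points it attains this bound, and its dark information under the best decoder equals $nI'(n)$. Third, suppose that DG has one field size and is the only source of information about position. Then a downstream sample that rarely identifies the exact location must hold one synaptic bit per independent place for every bit that it makes visible, whatever the learning rule. We derive the cost of a prescribed profile of precisions and show that supervised Hebbian synapses meet it within a constant factor, for profiles that need at most half a bit per unit and place.
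\end{abstract}

\maketitle

\section{Introduction}

In a standard account of the hippocampus, the mossy fibers (MF) from the dentate gyrus select a new and essentially random pattern of CA3 activity for each memory \cite{TR92}. Cerasti and Treves \cite{CT} carried this account over to spatial representations. When they decoded position from simulated CA3 units, they obtained far more information from the full table of actual against decoded positions than from the distribution of the displacement between the two. They called the missing part \emph{dark information}. They conjectured that it reflects the randomness of the DG code, and proposed that recurrent connections or CA1 might convert it into a properly spatial form. Subsequent simulations examined the metric structure of the representation and the effect of recurrent learning \cite{Stella,CT13}.

Two questions remain. Can any circuit make all of the information spatial? And how much must a circuit learn in order to make part of it spatial? We answer both for large environments, where place cells have many fields and these can be of very different sizes \cite{Rich,Eliav}.

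Earlier theory has described how information saturates with the number of independent units \cite{Samengo,Kang,Li}. It has also shown that grid codes and random codes can be exponentially precise, at the risk of global errors \cite{Fiete,Mathis,Malerba}. Here we ask instead how the shape of the information curve limits precision, in all codes at once. The closest ideas come from communication theory. Priority encoding \cite{PET} uses Han's inequality \cite{Han} to constrain messages that must be recovered from different numbers of packets, and related trade-offs between noise levels appear in \cite{Bustin,Koken,Kochman}. We borrow that use of Han's inequality twice. Our formula for the information curve is of the type familiar from the generalized random energy model and hierarchical codes \cite{Derrida,Merhav}. Our bound on synapses is in the spirit of compression arguments for random permutations \cite{GT}. What we believe to be new is the tangent law for the mean log-error of an arbitrary code, the exact dark information of the multiscale model, and the bound on synapses, which holds although the decoder knows the entire map.

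\subsection{Three measures of information}

The environment is a torus $G=\mathbb{Z}_L^2$ of $M=L^2$ bins, with $L=2^K$. The position $X$ is uniform, $|z|$ is the sup-distance from $0$, and logarithms are in base 2. A \emph{cell of level $k$} is one of the $4^k$ dyadic squares of side $2^{K-k}$, and $U_k(x)$ is the one that contains $x$.

A \emph{population} is a probability distribution over units. Unit $\omega$ responds with a density $W_\omega(\eta|x)$. An observation $O=(\omega,\eta)$ consists of a randomly drawn unit and its response, and $O^n=(O_1,\dots,O_n)$ are independent observations given $X$. A finite population is thus sampled with replacement, with independent noise. A decoder knows the units and returns an estimate $\hat X$. Its \emph{simplified localization matrix} \cite{CT} is the law $\hat Q$ of $X-\hat X$ for the given sample of units. We define
\begin{equation}
I(n)=I(X;O^n),\qquad
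V(n)=\sup\E\big[\log M-H(\hat Q)\big],\qquad
R(n)=\sup\E\log\frac{M}{(1+|X-\hat X|)^2},
\end{equation}
with suprema over all decoders. These are the total, the \emph{visible} and the \emph{metric} information. The dark information is $I-V\ge0$. (In \cite{CT} the full localization matrix serves to estimate $I$ from below.) The \emph{hit rate} $P(n)$ is the largest probability that $\hat X=X$.

Since $\sum_z(1+|z|)^{-2}\le 7K$, the cross-entropy bound gives
\begin{equation}\label{RV}
R(n)\le V(n)+\log 7K .
\end{equation}
Conversely, call a decoder \emph{bell-shaped} if $\hat Q(z)\le c\,(1+|z|)^{-2}$. This holds with $c=1$ when $\hat Q$ is a decreasing function of $|z|$, and a roughly Gaussian bell is what was reported in \cite{CT}. The visible information of such a decoder is at most $R(n)+\log c$.

Locating the animal takes of order $\log M$ units. We therefore set $n=\lfloor\nu\log M\rfloor$, let $M\to\infty$, and write $\cI(\nu)=\lim I(n)/\log M$. The limit exists along subsequences, and is concave and nondecreasing. The intercept of its tangent is
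\begin{equation}
\cT(\nu)=\cI(\nu)-\nu\,\cI'(\nu),
\end{equation}
where $\cI'$ is the right derivative.

\subsection{The DG--CA3 model in a large environment}

We use model A of \cite{CT}, keeping the density of fields fixed as the area grows. A CA3 unit has a Poisson number $\gamma$ of active DG inputs, with mean $\alpha>0$. The field centers of each input form a Poisson process. Each field is a Gaussian bump $\psi$, truncated at a radius of $r$ bins. In units of the noise, the firing rate is
\begin{equation}
\eta=[\varrho(x)+z]^+,\qquad \varrho(x)=J\sum_{\text{fields}}\psi(x-x_{\text{field}})-T,\qquad z\sim N(0,1),
\end{equation}
with fixed $J>0$ and $T$. Let $D$ be a power of two larger than $2r$. Given the wiring, the map is stationary, and its restrictions to regions at mutual distance at least $D$ are independent. The environment thus holds $m=M/D^2$ independent \emph{places}.

Write $W(\eta|\varrho)$ for the response density and $\bar W_\gamma(\eta)=\E[W(\eta|\varrho(0))\,|\,\gamma]$. The number
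\begin{equation}
I_1=\E\log\frac{W(\eta|\varrho(0))}{\bar W_\gamma(\eta)}\in(0,\infty)
\end{equation}
is the single-unit formula of \cite{CT}, with the average over space replaced by the average over maps.

A unit of \emph{scale} $u\in(0,1]$ has a map drawn in this way on a torus of $4^k$ bins, $k=\lfloor uK\rfloor$, and then magnified so that each bin becomes a cell of level $k$. Scale 1 is the original model. Smaller scales have larger fields.

\section{Results}

\subsection{The tangent law}

For an arbitrary population, let
$$
\iota=\log\frac{W_\omega(\eta|X)}{M^{-1}\sum_xW_\omega(\eta|x)},\qquad s^2=2+\E\,\iota_+^2 ,
$$
where $\iota_+=\max(\iota,0)$. For threshold-linear units with Gaussian noise, $s$ is bounded whenever the fourth moment of $\varrho$ is (Sect.~\ref{sec:multi}).

\begin{theorem}\label{th:tangent}
For every population and all integers $n'>n\ge1$,
\begin{equation}\label{secant}
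R(n)\le\frac{n'I(n)-nI(n')}{n'-n}+\frac{n'}{n'-n}\Big[4(s^2n\log M)^{1/3}+2\log\log M+7\Big].
\end{equation}
In particular, if $s$ stays bounded and $\cI$ exists, then for every $\nu>0$
\begin{equation}\label{tangent}
\limsup_{M\to\infty}\frac{R(n)}{\log M}\le\cT(\nu).
\end{equation}
\end{theorem}

Nothing is assumed about tuning curves or about how they were learned, and decoding need not be reliable. An amount $nI'(n)$ of the information cannot contribute to precision, and is dark for every bell-shaped decoder. In particular, as long as information grows in proportion to the number of units, the typical error is $L^{1-o(1)}$, which on a logarithmic scale is the size of the environment. For the saturating exponential $I_\infty(1-e^{-y})$ fitted in \cite{CT}, where $y$ is proportional to $n$, the fraction concerned is at least $y/(e^y-1)$. This exceeds one half up to $y=1.25$.

Two examples mark the limits of the theorem. If each unit reveals $X$ exactly with probability $1/\log M$, and is otherwise silent, then $R\simeq I$. So a bound on $s$ is needed. If each unit reports one binary digit of one coordinate of $X$, then $V=I$, although the errors are spread over the whole torus. So $R$ cannot be replaced by $V$ for decoders that are not bell-shaped.

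\subsection{Random fields of many sizes are optimal}

Fix scales $0=u_0<u_1<\dots<u_p\le1$ and fractions $f_1,\dots,f_p>0$ with sum at most 1. Let a CA3 unit have scale $u_l$ with probability $f_l$, and be silent otherwise. Let different sampled units have independent DG inputs. Define the lines
\begin{equation}
\lambda_j(\nu)=u_j+\nu I_1\sum_{l>j}f_l,\qquad j=0,\dots,p .
\end{equation}

\begin{theorem}\label{th:multi}
(a) In this model $\cI(\nu)=\min_j\lambda_j(\nu)$. If the minimum is attained at a single index $j$, then
\begin{equation}\label{exact}
\frac{R(n)}{\log M}\to\cT(\nu),\qquad \frac{V(n)}{\log M}\to\cT(\nu),\qquad \frac{I(n)-V(n)}{\log M}\to\nu\,\cI'(\nu),
\end{equation}
and $\cT(\nu)=u_j$.

(b) Let $\cI$ be any concave nondecreasing function with $\cI(0+)=0$, $\cI'(0)\le I_1$ and $\cI\le1$. There is a sequence of such models, with $s$ bounded and with the scales depending on $M$, that has information curve $\cI$ and satisfies Eq.~\ref{exact} wherever $\cI$ is differentiable.
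\end{theorem}

Here $V$ is optimized over all decoders, bell-shaped or not. For a single scale $u_1=f_1=1$, essentially all of the information is dark until $n=\log M/I_1$, and all of it is visible afterwards. With several scales, visible information rises in steps, one at each corner of the information curve.

Together, Theorems \ref{th:tangent} and \ref{th:multi} give the largest metric information compatible with a given information curve. It is $\cT$, and random DG fields achieve it. The required distribution of field sizes can be read off the curve: a fraction $\cI'(\nu)/I_1$ of the units should have scale larger than $\cT(\nu)$.

\subsection{The synaptic cost of creating larger scales}

Suppose now that DG has a single field size, so that larger scales have to be learned. Let $\beta(x)$ be the activity vector of the whole DG at $x$. The lower bounds below use only that the values of $\beta$ on each coset of the sublattice $D\mathbb{Z}^2$ are independent and identically distributed.

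Consider any downstream population whose wiring is independent of the field positions. Unit $i$ has a discrete \emph{synaptic state} $\Theta_i$, which includes every plastic quantity that influences it. This state may be any random function of the entire map $\beta$, so every learning rule and every teacher is allowed. After learning, DG is the only source of information about position. That is, the joint response of a set of units has a law that depends only on their states and on $\beta(X)$. Inputs and noise may be shared.

Let $B$ be the mean of $H(\Theta_i)$ over the population. A unit with $C$ binary synapses has $H(\Theta_i)\le C$. The decoder knows $\beta$ and all the states, $\hat Q$ is conditional on them, and $V$ and $P$ are averaged over them.

\begin{theorem}\label{th:cost}
(a) For every such circuit, with $L\ge D\,$ and $L\ge2$, and every $n$,
\begin{equation}\label{oneshot}
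V(n)\le \frac{nB}{m}+D^2P(n)\log M+9D^2 .
\end{equation}

(b) Fix $0<\nu_1<\dots<\nu_p$ and $0=u_0<u_1<\dots<u_p<1$. Suppose that for each $l$, a sample of $n_l=\lfloor\nu_l\log M\rfloor$ units locates the animal within distance $O(L^{1-u_l})$ with probability tending to 1, while $P(n_l)\to0$. Then
\begin{equation}\label{cost}
B\ge(1-o(1))\,m\,\Sigma,\qquad \Sigma=\sum_{l=1}^p\frac{u_l-u_{l-1}}{\nu_l}.
\end{equation}

(c) If $\Sigma\le1/2$, all the hypotheses of (b) can be met by binary threshold units that read independent CA3 units through binary synapses, set by a supervised Hebbian rule. The mean number of synapses per unit is at most $c\,m\Sigma$. The constant $c$ depends only on the DG--CA3 parameters and on an upper bound for $\nu_p\Sigma/(1-u_p)$.
\end{theorem}

By (a), visible information has only two sources. Either the sample identifies the location outright, or the synapses have stored that information separately for every place. When neighboring bins are independent ($D=1$), the coefficients of $nB/m$ in Eq.~\ref{oneshot} and of $m\Sigma$ in Eq.~\ref{cost} cannot be improved (Sect.~\ref{sec:hebb}). Neither can the coefficient of $P\log M$, since Fano's inequality gives $V\ge P\log M-1$.

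\section{Discussion}

First, the results modify the conjecture of \cite{CT}. To the extent that spatial information means precision, its shortfall is not caused by randomness. It is forced by the slope of the information curve, and no designed code with bounded $s$ does better than a random one with the same curve. Later processing can increase precision beyond $\cT$ only by changing that curve.

Second, the range of field sizes found along the hippocampus \cite{Kjelstrup} and in large environments \cite{Eliav} acquires a precise possible role. Within the model, it is what lets a reader with access to few units obtain a rough position, and it does so optimally.

Third, Theorem \ref{th:cost} separates what the mossy fibers can do from what denser pathways can do. A fixed number of MF synapses per unit, each with finitely many states, gives $B=O(1)$. With $n=O(\log M)$ the first term of Eq.~\ref{oneshot} then vanishes, so MF plasticity can raise visible information, to leading order, only if exact hits have nonvanishing probability. Building coarse scales instead takes a number of synapses per unit proportional to the number of places. A pathway with high convergence and a spatial teacher, as CA3 to CA1 might be, can supply this.

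Finally, the conclusions are asymptotic. In the $20\times20$ box of \cite{CT} our error terms exceed $\log M$, so we make no numerical prediction for those simulations. The exact solution in Theorem \ref{th:multi} assumes independent DG inputs, although Theorem \ref{th:tangent} and the lower bounds of Theorem \ref{th:cost} allow shared ones. For a recurrent network, $\Theta_i$ has to include all the plastic synapses that can influence unit $i$, which makes Eq.~\ref{oneshot} less restrictive.

\section{Methods}

\subsection{Proof of the tangent law}

Let $\pi$ be the posterior distribution of $X$ given $O^n$, and put $F_k=-\log\pi(U_k(X))$. We construct a position-dependent coarse variable that the sample nearly determines and whose entropy is at least about $R(n)$. We then apply concavity.

\subsubsection*{Fluctuations of the posterior}

We claim that
\begin{equation}\label{var}
\E\,\Var(F_k\,|\,X)\le4ns^2 .
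\end{equation}
Let $F_k^{(i)}$ be defined in the same way from the observations $O_{-i}$ other than $O_i$. By Bayes' rule,
$$
F_k^{(i)}-F_k=\log\frac{p(O_i\,|\,U_k(X),O_{-i})}{p(O_i)}-\log\frac{p(O_i\,|\,O_{-i})}{p(O_i)} .
$$
Each term has the form $\log\rho$, with $\rho=p(O_i|Z)/p(O_i)$ and $Z$ independent of $O_i$ given $X$. Its second moment is the mean of $\rho\log^2\rho$ under the product of the laws of $O_i$ and $Z$. Now $\rho\log^2\rho\le2+\rho\log_+^2\rho$, and the right side is convex. Also $\rho$ is an average over $X$, given $Z$, of $p(O_i|X)/p(O_i)$. By Jensen's inequality each term has second moment at most $s^2$, so $\E(F_k^{(i)}-F_k)^2\le4s^2$. Given $X$, the observations are independent, and the Efron--Stein inequality \cite{BLM} states that $\Var(F_k|X)\le\sum_i\E[(F_k-F_k^{(i)})^2|X]$. This proves Eq.~\ref{var}.

\subsubsection*{The resolved cell}

Put $t=\log9K$, $b=(4Kns^2)^{1/3}$ and $g_k(x)=\E[F_k|X=x]$. Since $g_0=0$, we can define
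$$
k^*(x)=\max\{k:g_k(x)\le t+b\},\qquad U=\big(k^*(X),\,U_{k^*(X)}(X)\big).
$$
A value $(k,c)$ of $U$ has probability at most $4^{-k}$. Given $O^n$, the numbers $\pi(c)/(K+1)$ form a probability distribution on all pairs $(k,c)$. Hence
\begin{equation}\label{HU}
H(U)\ge2\,\E k^*(X),\qquad H(U|O^n)\le\log(K+1)+t+b .
\end{equation}

For a given decoder, let $\hat k$ be the largest $k$ with $1+|X-\hat X|\le2^{K-k}$. Its metric information is at most $2\E\hat k+2$. If $\hat k\ge k$, then $U_k(X)$ is one of at most nine cells around $\hat X$, so
$$
\Pr(\hat k\ge k,\ F_k>t)\le9\cdot2^{-t}=1/K .
$$
If $k^*(X)<k$, then $g_k(X)>t+b$, so Eq.~\ref{var} and Chebyshev's inequality give
$$
\Pr(k^*(X)<k,\ F_k\le t)\le4ns^2/b^2=b/K .
$$
Summing over $k=1,\dots,K$, we find $\E(\hat k-k^*(X))_+\le1+b$. Therefore
\begin{equation}\label{RU}
R(n)\le H(U)+2b+4 .
\end{equation}

\subsubsection*{Concavity}

As $U$ is a function of $X$, the increments
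$$
I(X;O_{n+1}|O^n,U)=I(X;O_{n+1}|U)-I(O^n;O_{n+1}|U)
$$
are nonincreasing in $n$. Thus $n'I(X;O^n|U)\ge nI(X;O^{n'}|U)$. Moreover,
$$
I(n)=H(U)-H(U|O^n)+I(X;O^n|U),\qquad I(n')\le H(U)+I(X;O^{n'}|U).
$$
It follows that
$$
n'I(n)-nI(n')\ge(n'-n)H(U)-n'H(U|O^n).
$$
With Eqs.~\ref{HU} and \ref{RU}, this proves Eq.~\ref{secant} with the bracket replaced by $3b+4+\log[9K(K+1)]$. That is smaller than the stated bracket, because $\log M=2K$. For Eq.~\ref{tangent}, take $n'=\lfloor\nu'\log M\rfloor$. The bracket is $O((\log M)^{2/3})$, and it remains to let $\nu'\downarrow\nu$. \hfill$\square$

\subsection{An entropy inequality for random maps}

We use the fractional form of Shearer's inequality \cite{MT}. If nonnegative weights $w_S$ on subsets of $\{1,\dots,N\}$ satisfy $\sum_{S\ni a}w_S=1$ for every $a$, then any discrete random vector $\sigma$ obeys $H(\sigma)\le\sum_Sw_SH(\sigma|_S)$. The key step is to take for the sets $S$ the level sets of the likelihood.

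\begin{lemma}\label{lem:shearer}
Let $W(y|a)$, $a=1,\dots,N$, be fixed densities. Let $\sigma=(\sigma(a))_a$ be a discrete random vector, and let $\hat x(\cdot)$ be a random function from responses to $G$, with any dependence on $\sigma$. Independently of both, draw $A$ uniformly and $Y$ from $W(\cdot|A)$. For any fixed subprobability distributions $q_{a,\tau}$, $\tau\in G$,
\begin{equation}
\frac{H(\sigma)}{N}\le p_{\rm hit}\log M+\E\log\frac1{q_{A,\hat x(Y)}(\sigma(A))},\qquad p_{\rm hit}=\frac1N\int\max_aW(y|a)\,dy .
\end{equation}
\end{lemma}

\emph{Proof.} For $v>0$ let $S(y,v)=\{a:W(y|a)>v\}$, and weight these sets by $dy\,dv$. Each $a$ is covered with total weight $\int W(y|a)\,dy=1$, and the nonempty sets have total weight $Np_{\rm hit}$. For a nonempty $S=S(y,v)$,
$$
H(\sigma|_S)\le H(\hat x(y))+\sum_{a\in S}H(\sigma(a)|\hat x(y))\le\log M+\sum_{a\in S}\E\log\frac1{q_{a,\hat x(y)}(\sigma(a))}.
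$$
Integrate over $y$ and $v$ and apply Shearer's inequality. \hfill$\square$

\medskip
We now bound the visible information gained between two levels. Let $\Delta_k=U_k(X-\hat X)$ and $V_k=2k-H(\Delta_k)$, where the entropy is computed from $\hat Q$. Then $V_0=0$, and $V_K$ is the visible information of the decoder. Let $P_k$ be the largest probability of guessing $U_k(X)$, averaged over maps. We regard the cells of level $k$ as the points of $\mathbb{Z}_{2^k}^2$.

\begin{lemma}\label{lem:layer}
Let $k'<k$ with $2^{k-k'}\ge D$. Attach to each cell $c$ of level $k$ a random pattern $\beta(c)$, such that the patterns on each coset of $D\mathbb{Z}^2$ are independent and identically distributed. Let $\Theta$ be discrete, with any dependence on the patterns. Suppose that the law of the response, given $X\in c$, is determined by $\beta(c)$, by $\Theta$ and by the cell of level $k'$ that contains $c$. Then for any decoder that knows the patterns and $\Theta$,
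\begin{equation}
\E[V_k-V_{k'}]\le D^2P_k\log M+D^24^{-k}H(\Theta)+9D^2 .
\end{equation}
\end{lemma}

\emph{Proof.} The matrix $\hat Q$ depends on the map, so we first replace it by a short description. Put $d=4^{k-k'}$. For a cell $e$ of level $k$ inside a cell $e'$ of level $k'$, let
$$
q(e|e')=\frac{\lfloor d\,\hat Q(e|e')\rfloor+1}{2d}\ge\tfrac12\hat Q(e|e').
$$
Each $q(\cdot|e')$ has mass at most 1 and takes at most $\binom{2d}{d}\le4^d$ forms. The whole table therefore has entropy $H(q)\le2\cdot4^k$.

Fix a coset $\Gamma$. It contains $N=4^k/D^2$ cells, of which $N'=d/D^2$ lie in each cell of level $k'$. Within each cell of level $k'$, list the $N'$ patterns in uniformly random order. Call the resulting list $\mathbf b$, and let $\sigma(a)\in\Gamma$ be the cell from which entry $a$ came. Since the patterns are exchangeable, $\sigma$ consists of $4^{k'}$ independent uniform permutations and is independent of $\mathbf b$. Hence
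\begin{equation}\label{Hsig}
H(\sigma|\mathbf b,\Theta,q)\ge N\log(N'/\mathrm e)-H(\Theta)-2\cdot4^k .
\end{equation}

Condition on $(\mathbf b,\Theta,q)$ and on $U_k(X)\in\Gamma$. The entry $A$ with $\sigma(A)=U_k(X)$ is uniform, and the response has a fixed law $W(\cdot|A)$. The pair is independent of $\sigma$ and of the decoding rule, so Lemma \ref{lem:shearer} applies. The maximum over $\Gamma$ is at most the maximum over all cells, which gives $\E\,p_{\rm hit}\le D^2P_k$.

For $c\in\Gamma$ in the coarse cell of entry $a$, choose
$$
q_{a,\tau}(c)=\frac1{16}\sum_{e\,:\,e\cap(c-\tau)\ne\emptyset}q(e|e'),
$$
where $e'$ is the coarse cell containing $e$. As $c$ varies, each $e$ occurs at most four times, and at most four cells $e'$ occur. So $q_{a,\tau}$ has mass at most 1. By construction,
$$
q_{A,\hat X}(U_k(X))\ge\frac{q(\Delta_k|\Delta_{k'})}{16}\ge\frac{\hat Q(\Delta_k|\Delta_{k'})}{32}.
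$$
Combine Lemma \ref{lem:shearer} with Eq.~\ref{Hsig} and average over the $D^2$ cosets:
$$
2(k-k')-\log(\mathrm eD^2)-D^24^{-k}H(\Theta)-2D^2\le D^2P_k\log M+\E H(\Delta_k|\Delta_{k'})+5 .
$$
Finally, $V_k-V_{k'}=2(k-k')-H(\Delta_k|\Delta_{k'})$ and $2D^2+5+\log(\mathrm eD^2)\le9D^2$. \hfill$\square$

\subsection{Solution of the multiscale model}\label{sec:multi}

Put $k_l=\lfloor u_lK\rfloor$ and $\lambda_*=\min_j\lambda_j(\nu)$. A unit of scale $u_l$ is said to have type $l$.

We first check that $s$ is bounded. By the convexity used for Eq.~\ref{var}, rectification cannot increase $\E\iota_+^2$. Without rectification, Jensen's inequality gives
$$
\iota\ln2\le\frac1M\sum_x\Big[\tfrac12(\varrho(X)-\varrho(x))^2+z\,(\varrho(X)-\varrho(x))\Big].
$$
So $s$ is controlled by $\E\varrho^4$, which is finite and does not depend on the scale.

\subsubsection*{The information curve}

Given $U_{k_j}(X)$, a unit of type at most $j$ carries no further information. Any other active unit carries at most $I_1$, as one sees by using $\bar W_\gamma$ as the reference density. Thus
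\begin{equation}\label{Iup}
I(n)\le2k_j+nI_1\sum_{l>j}f_l\le\lambda_j\log M\qquad\text{for every }j.
\end{equation}

For the converse, say that $x$ is \emph{near} $X$ at type $l$ if their cells of level $k_l$ are less than $D$ cells apart. Nearness at one type implies nearness at all smaller types. Let shell $j$ consist of the $x$ that are near $X$ exactly at the types $l\le j$. It has $O(M^{1-u_j})$ elements. Define
$$
Z_j=\sum_{x\in\text{shell }j}\ \prod_{i=1}^n\frac{W(\eta_i|\varrho_i(x))}{W(\eta_i|\varrho_i(X))},\qquad
\iota_j=\sum_{i\text{ of type}>j}\log\frac{W(\eta_i|\varrho_i(X))}{\bar W_{\gamma_i}(\eta_i)},
$$
where silent units are omitted. Then $Z=\sum_jZ_j=1/\pi(X)$, so $\E\log Z=\log M-I(n)$.

Each term of $2^{\iota_j}Z_j$ is a product over independent units, and each factor has mean 1. For type at most $j$, the factor is a likelihood ratio. For larger type it is $W(\eta_i|\varrho_i(x))/\bar W_{\gamma_i}(\eta_i)$, and $\varrho_i(x)$ is independent of $\eta_i$ given $\gamma_i$. Therefore $\E[2^{\iota_j}Z_j]=O(M^{1-u_j})$, and
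$$
\E\log_+\big(2^{\iota_j}Z_j/M^{1-u_j}\big)=O(1).
$$
By the law of large numbers, $\iota_j/\log M\to\lambda_j-u_j$ in $L^1$. Consequently
\begin{equation}\label{Zj}
\log Z_j\le(1-\lambda_j)\log M+\zeta\quad\text{for all }j,\qquad\text{with }\zeta\ge0,\quad \E\zeta=o(\log M).
\end{equation}
This bounds $\log Z$ above by $(1-\lambda_*)\log M+\zeta+\log(p+1)$. On the other hand, Eq.~\ref{Iup} gives $\E\log Z\ge(1-\lambda_*)\log M$. So $\log Z/\log M\to1-\lambda_*$ in $L^1$, and $\cI=\lambda_*$.

\subsubsection*{Metric and visible information}

Suppose that $j$ is the only minimizer. Then $\cT(\nu)=u_j$, and Eq.~\ref{Zj} shows that $Z_{j'}/Z\to0$ in probability for $j'\ne j$. An estimate drawn from the posterior thus lies in shell $j$ with probability tending to 1. Its error is then $O(L^{1-u_j})$, which gives $R(n)\ge(u_j-o(1))\log M$.

By Eq.~\ref{RV}, it remains to prove $V(n)\le(u_j+o(1))\log M$. Trivially $V_{k_j}\le u_j\log M$. For $l>j$, the posterior mass of $U_{k_l}(X)$ is at most $\sum_{j'\ge l}Z_{j'}/Z$, and so
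$$
P_{k_l}^2\le\E\sum_c\pi(c)^2=\E\,\pi(U_{k_l}(X))\to0 ,
$$
where $c$ runs over the cells of level $k_l$. Now condition on all the types, on all the $\gamma_i$, and on the maps of type less than $l$. These maps are constant on cells of level $k_{l-1}$. Take as the pattern of a cell of level $k_l$ the restriction to it of the remaining maps. Lemma \ref{lem:layer}, with constant $\Theta$, gives $\E[V_{k_l}-V_{k_{l-1}}]=o(\log M)$ uniformly over decoders.

If $u_p<1$, apply the lemma once more, between levels $k_p$ and $K$, with all the maps fixed and with empty patterns. Here $P_K\le4^{k_p-K}\to0$. Adding the increments proves Theorem \ref{th:multi}(a).

For (b), choose a dense sequence of points at which $\cI$ is differentiable. Take the tangents at the first $h$ of them, the tangent at $0$, and the horizontal asymptote. The distinct lines among these have increasing intercepts in $[0,1]$ and decreasing slopes in $[0,I_1]$. They are therefore the lines $\lambda_j$ of a model, whose fractions $f_l$ are the differences of successive slopes divided by $I_1$. At each of the $h$ points, the tangent there is the unique minimizing line. Let $h$ grow slowly enough with $M$. Then (a) gives the claimed limits on the whole sequence of points. Since $I$, $V$ and $R$ are nondecreasing in $n$, and $\cT$ is continuous where $\cI$ is differentiable, the limits extend as stated. \hfill$\square$

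\subsection{Lower bounds on synaptic storage}

For Theorem \ref{th:cost}(a), fix the wiring and the identities of the sampled units. Apply Lemma \ref{lem:layer} with $k'=0$, $k=K$, and with $\Theta$ the list of their states. The entropy of this list, averaged over samples, is at most $nB$.

For (b), fix one coset, and define $\mathbf b$ and $\sigma$ as in the proof of Lemma \ref{lem:layer} with $k'=0$ and $k=K$. Thus $\sigma$ is a uniform assignment of $m$ patterns to $m$ positions. All entropies below are conditional on $\mathbf b$, the wiring and the identities of the sampled units. Let $k_l=\lfloor u_lK\rfloor$, and let $\sigma_l=(U_{k_l}(\sigma(a)))_a$ be the list of coarse addresses of the patterns. We have $H(\sigma_l)\le2k_lm$, and also $H(\sigma_l)\ge\log m!-m\log(m/4^{k_l})$. Hence
\begin{equation}\label{addr}
H(\sigma_l)=(u_l+o(1))\,m\log M .
\end{equation}

Write $\Theta^n$ for the states of $n$ sampled units. Apply Lemma \ref{lem:shearer} to $\sigma_l$, conditionally on $\Theta^{n_l}$. Let $q_{a,\tau}$ spread half of its mass over the $O(1)$ cells of level $k_l$ within the assumed error distance of $\tau$, and the other half over all cells of that level. Restricting $X$ to the coset multiplies the hit rate and the failure probability by at most $D^2$, so both still tend to 0. We obtain
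\begin{equation}\label{known}
H(\sigma_l\,|\,\Theta^{n_l})=o(m\log M).
\end{equation}
In words, the synapses of the sampled units must by themselves determine most of the coarse addresses, even though the decoder was given the map.

We finish with the telescoping argument of \cite{PET}. Let $h_l(n)=H(\Theta^n|\sigma_l)/n$. The sampled units are exchangeable, so $h_l(n)$ is nonincreasing in $n$ \cite{Han}. As $\sigma_{l-1}$ is a function of $\sigma_l$, Eqs.~\ref{addr} and \ref{known} give
$$
h_{l-1}(n_l)-h_l(n_l)=\frac{I(\Theta^{n_l};\sigma_l|\sigma_{l-1})}{n_l}\ge m\,\frac{u_l-u_{l-1}-o(1)}{\nu_l}.
$$
Since $h_l(n_{l+1})\le h_l(n_l)$ and $h_p\ge0$, the left sides sum to at most $h_0(n_1)\le B$. This proves Eq.~\ref{cost}. \hfill$\square$

\subsection{A Hebbian circuit}\label{sec:hebb}

Take many more than $(\log M)^2$ CA1 units, so that a sample contains no repetitions with probability tending to 1. A fraction $f_l=2(u_l-u_{l-1})/\nu_l$ has type $l$. These fractions sum to $2\Sigma\le1$, and the other units are silent and have no synapses. A unit of type $l$ is given a target map $g(x)=\pm1$, drawn uniformly and independently on each cell of level $k_l$. It reads its own pool of $C=\kappa M$ independent CA3 units, with $\kappa$ an integer to be chosen.

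\subsubsection*{Learning}

For one input, let $\xi(x)$ be the indicator that it fires, minus the mean of that indicator given $\gamma$. After one visit to each bin, the synapse is set at random to $w=\pm1$, with mean
$$
\tanh S,\qquad S=M^{-1/2}\sum_xg(x)\,\xi(x).
$$
At recall the inputs $\xi'$ have fresh noise, and the unit emits the sign of
$$
h(x)=\frac{\sqrt M}{C}\sum_{j=1}^Cw_j\,\xi'_j(x).
$$

Fix $g$, and a position $x$ at distance at least $D$ from the boundary of its cell. Since $u_l<1$, all but a vanishing fraction of positions qualify. Split $S=S_1+S_2+S_3$ according to whether the distance from $x$ is below $D$, in $[D,2D)$, or at least $2D$. Then $S_1$ and $S_2$ are $O(M^{-1/2})$, and
$$
\tanh S=\tanh(S_2+S_3)+S_1\tanh'(S_3)+O(1/M).
$$
Given $\gamma$, the sum $S_2+S_3$ is independent of $\xi'(x)$, and $S_3$ is independent of $(S_1,\xi'(x))$. With $\Phi$ the normal distribution function, it follows that
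$$
\E[w\,\xi'(x)\,|\,\gamma]=\frac{g(x)}{\sqrt M}\,\E[\tanh'S_3\,|\,\gamma]\sum_{|z|<D}\mathrm{Cov}\big(\Phi(\varrho(0)),\Phi(\varrho(z))\,\big|\,\gamma\big)+O(1/M).
$$
Increasing functions of a Poisson process have nonnegative covariance \cite{LP}, and the term $z=0$ is positive when $\gamma\ge1$. Also $\E[S_3^2|\gamma]\le4D^2$, which keeps $\E[\tanh'S_3|\gamma]$ away from zero. So for large $M$ we have $g(x)\,\E h(x)\ge c_1$, for a constant $c_1>0$ that does not depend on $g$ or $x$. Since $\Var\,h(x)\le1/\kappa$, the output differs from $g(x)$ with probability at most $\epsilon=1/(\kappa c_1^2)$. Given the position and the targets, different units err independently.

\subsubsection*{Decoding}

Choose $\kappa$ so that $\epsilon\le1/40$ and $3\nu_p\Sigma\,H_2(2\epsilon)<1-u_p$, where $H_2$ is the binary entropy. With probability tending to 1, a sample of $n_l$ units contains at least $(2(u_j-u_{j-1})-o(1))\log M$ units of each type $j\le l$, and at most a fraction $2\epsilon$ of each type err.

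Decode from coarse to fine. Inside the cell already found at level $k_{j-1}$, select a cell of level $k_j$ whose targets agree with the responses of type $j$ in all but a fraction $2\epsilon$ of the units. The true cell passes this test. A false cell can pass only if its targets differ from the true ones in at most a fraction $4\epsilon\le0.1$. Because $1-H_2(0.1)>0.53$, this has probability at most $M^{-1.06(u_j-u_{j-1})+o(1)}$. There are $O(M^{u_j-u_{j-1}})$ candidates, so $U_{k_l}(X)$ is found with probability tending to 1.

To bound the hit rate, note that a sample of $n_p$ units has, with probability tending to 1, at most $3\nu_p\Sigma\log M$ active units. Its response then lies, again with probability tending to 1, in a set of at most $M^{u_p+3\nu_p\Sigma H_2(2\epsilon)}=o(M)$ words determined by the targets. Each word contributes at most $1/M$ to the hit rate, so $P(n_l)\le P(n_p)\to0$. The mean number of synapses is $2\kappa D^2m\Sigma$, which proves Theorem \ref{th:cost}(c). \hfill$\square$

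\subsubsection*{Sharpness of the constants}

Let $D=1$ and $\Sigma<1$, and let the patterns $\beta(x)$ be independent and uniform on $M^3$ symbols, so that they are distinct with probability tending to 1. We use a standard hashing device. Fix in advance a sequence of independent random $\pm1$ functions of the pattern, and let $\Theta_i$ be the index of the first one that reproduces the target of unit $i$ at all $M$ positions. This index is geometric with mean $2^M$, so $H(\Theta_i)\le M+O(1)$.

The units now make no errors, and the decoder above succeeds with $f_l=(1+\epsilon)(u_l-u_{l-1})/\nu_l$ for any small $\epsilon>0$. The hit rate is at most $4^{k_p}/M+o(1)$, and $B\le(1+\epsilon+o(1))\,m\Sigma$. So Eq.~\ref{cost} is sharp. For $p=1$, Eq.~\ref{RV} gives $V(n_1)\ge(u_1-o(1))\log M$, while $n_1B/m\le(1+\epsilon+o(1))\,u_1\log M$. So the coefficient of $nB/m$ in Eq.~\ref{oneshot} is sharp as well.

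\end{document}
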